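# Budget burnout with many campaigns in fixed dimension is a Gauss curvature flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study auctions in which bids increase with the inner product of a campaign embedding and an event embedding, and campaigns leave when their budgets run out. We ask which campaigns burn out, and when, as their number $K$ grows. Suppose the dimension $d$ is fixed, traffic is i.i.d. and spread over all directions, campaigns are small and drawn independently from a light-tailed density, and there are many events per campaign. We prove that the capping-out times converge, at an explicit rate, to the arrival times of a weighted Gauss curvature flow. For bounded embeddings and Lipschitz bids, first and second price have the same limit. The proof rests on a stability inequality for arbitrary budget measures, with a universal constant.

## 1 Introduction

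This paper describes how a large population of budgeted campaigns burns out. The setting is the synthetic market of Heymann [12, Section 7.1]. Campaigns and events are vectors of $\mathbb R^d$. Each event goes to the active campaign with the largest inner product, and a campaign deactivates for good once it has spent its budget.

In [12] this market is a test bed, and the depletion order is an unknown permutation to be estimated. We ask whether that permutation has a structure.

**Burnout as erosion.** A campaign strictly inside the convex hull of the active campaigns wins nothing. A vertex wins the events in its normal cone, and the size of that cone is a discrete Gauss curvature. Sharp corners therefore spend fast and disappear first. Firey [9] proposed the same rule for stones worn down on a beach.

**Contributions.** Under the assumptions of Section 3, we prove the following.

1. The continuum problem has a unique convex solution for every finite budget measure. The squared distance between two solutions is at most 23 times the largest difference between the budgets placed on a convex set (Theorem 4.2).
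2. The sequential simulation converges to this solution when the number of events per campaign grows. For $d\ge4$ and $N$ events, the mean-square error is $O(K^{-2/(d+1)}+K/N)$. The limit need not be smooth (Theorem 5.2).
3. Where the limit is smooth, a campaign buys events aligned with the normal of the moving front. For $d\geq4$ and $N\ge K^{1+2/(d+1)}$, the mean-square misalignment has exact order $K^{-2/(d+1)}$ (Theorem 5.3).

The same inequality proves convergence of a version of the capping-out iteration of [12] in first-price markets without ties (Proposition 6.2).

## 2 Related work

**Budgets and capping-out times.** Heymann [12] bounds the gap between a parallel and a sequential simulation, with a factor $(1+\gamma)^K$ for a smoothness parameter $\gamma$. He leaves open the convergence of his iteration for capping-out times. With constant prices, the fluid dynamics is the simultaneous eating algorithm [3]. Che and Kojima [8] relate it to random serial dictatorship for a fixed number of goods. Here the number of campaigns grows.

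**Gauss curvature flow.** A smooth convex body of positive curvature, moving at speed equal to its Gauss curvature, stays smooth with positive curvature until it contracts to a point [15]. After rescaling it converges to a ball. This is proved in [10] for $d=2$, in [1] for $d=3$, and in [4] for every $d\ge 3$.

The closest work to ours is by Bogachev and Kolesnikov [2]. They construct weighted Gauss curvature flows by mass transport and prove uniqueness, for measures equivalent to Lebesgue measure on a compact convex set. In our terms they have constant prices and allow time-dependent traffic. We treat stationary traffic but allow atoms, unbounded support and score-dependent prices, and we obtain a quantitative estimate. Our comparison step combines their supporting-hyperplane argument, which goes back to Aleksandrov, with a dilation of time.

**Discrete approximations.** Calder and Smart [7] show that removing all the vertices of a random convex hull at each step leads to motion by the power $1/(d+1)$ of the Gauss curvature. They give no convergence rate. Ishii and Mikami [13] approximate the planar Gauss curvature flow by a random crystalline algorithm. We know of no earlier link between this flow and budget depletion.

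## 3 Model of large scale systems with embedded campaigns

Fix $d\ge2$ and a continuous nondecreasing bid function $\phi:\mathbb R\to(0,1]$. There are $K\ge2$ campaigns and $N\ge K$ events. Campaign $c$ has an embedding $r_c\in\mathbb R^d$ and a budget $b^c=\beta_c/K$. It is active while its spend $s^c_n$ is below $b^c$.

Event $e_n\in\mathbb R^d$ goes to the active campaign $c(n)$ with the largest score $r_c\cdot e_n$, if any campaign is active. The winner pays $\phi(r_{c(n)}\cdot e_n)/N$. We set $\tau_c=n/N$ if $c$ reaches its budget at event $n$, and $\tau_c=1$ if it never does.

**Assumption 3.1 (stationary traffic).** The events are i.i.d. with law $\nu$ on $\mathbb R^d\setminus\{0\}$, independent of the campaigns. The direction $\theta=e/|e|$ has a density $q$ on the sphere, bounded above and away from zero.

Write $\mu_K=\sum_c b^c\delta_{r_c}$ and $P_K=K^{-1}\sum_c\delta_{r_c}$.

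**Assumption 3.2 (many small campaigns).** The pairs $(r_c,\beta_c)$ are independent, with $0<\beta_c\le\bar\beta$. The $r_c$ have a common law $P$ with density $p(x)\le C_0\exp(-|x|)$. Neither $P$ nor the mean budget measure $\mu=\mathbb E\mu_K$ depends on $K$.

Assumption 3.1 implies the random order assumption of [12]. Assumption 3.2 gives $\mu\le\bar\beta P$, so $\mu$ has a density $\rho$. The expected total overspend is
$$\omega=\mathbb E\sum_c(s_N^c-b^c)_+\le K/N .$$

In the *second-price variant*, the winner pays $\phi(z)/N$, where $z$ is the second-highest active score, or $z=-|e_n|$ if the winner is alone. For this variant we also assume that $|r_c|\le1$, that $|e_n|\le1$, and that $\phi$ is Lipschitz.

## 4 Continuum simulation

A *profile* is a function $u:\mathbb R^d\to[0,1]$ whose sets $A_t(u)=\{u\ge t\}$ are compact for $0<t\le1$. We call it *convex* if these sets are convex. One should read $u(x)$ as the capping-out time at $x$.

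Let $x_t(e)$ maximize $x\cdot e$ on $A_t(u)$. It is unique for $\nu$-almost every $e$, because support functions are differentiable almost everywhere. The *spend measure* of $u$ is
$$M_u(Z)=\int_0^1\!\!\int \mathbf 1_Z(x_t(e))\,\phi(x_t(e)\cdot e)\,\nu(de)\,dt .$$
Here and below, times with $A_t(u)=\emptyset$ contribute nothing.

We say that $u$ *solves the burnout problem* for a finite measure $\mu$ if
$$M_u\le\mu,\qquad (\mu-M_u)(\{u<1\})=0. \tag{1}$$
These are the complementarity conditions of [12]: nobody overspends, and whoever stops early has spent everything.

For two profiles $u,v$, define
$$\bar v_e(z)=\sup\{v(x):x\cdot e\ge z\},\qquad R(u,v)=\int_0^1\!\!\int\phi(x_t\cdot e)\,[\bar v_e(x_t\cdot e)-v(x_t)]\,\nu(de)\,dt,$$
where $x_t=x_t(e)$ is the winner under $u$. The quantity $R\ge0$ measures how far the events won at $x$ are from being normal to the level set of $v$ through $x$. It plays the role of the convexity defect in stability estimates for optimal transport maps [11].

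**Lemma 4.1 (monotonicity).** *Let the profiles $u,v$, convex or not, solve (1) for $\mu,\mu'$. Then*
$$\frac1{16}\int(u-v)^2\,d(\mu+\mu')+\frac13R(u,v)\le\int\log\frac{1+u}{1+v}\,d(\mu-\mu').$$
*The only property of $\nu$ needed is that winners are unique for almost every $(t,e)$.*

Let $D(\mu,\mu')$ be the supremum of $|\mu(A)-\mu'(A)|$ over compact convex sets $A$.

**Theorem 4.2.** *Under Assumption 3.1, every finite measure $\mu$ on $\mathbb R^d$ admits exactly one convex profile $u_\mu$ solving (1). Moreover,*
$$\int(u_\mu-u_{\mu'})^2\,d(\mu+\mu')+5R(u_\mu,u_{\mu'})\le23\,D(\mu,\mu').$$

The constant does not depend on the dimension, the traffic, the bids or the number of campaigns.

The power of $D$ cannot be improved. Take $\phi\equiv1$ and a triangle in which one vertex receives a fraction $\varepsilon$ of the traffic. Give the other two vertices budget 1, and give this one budget $\varepsilon/2$ under $\mu$ and $\varepsilon$ under $\mu'$. Then $D=\varepsilon/2$ and the integral equals $3D/4$.

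Problem (1) is a weak form of Gauss curvature flow, as the next statement shows. Put $g(x,\theta)=q(\theta)\,\mathbb E[\phi(x\cdot e)\mid e/|e|=\theta]$.

**Proposition 4.3.** *Let $\mu=\rho\,dx$ and $T\le1$. Let $(A_t)_{0<t<T}$ be a smooth family of convex bodies whose outer normal $\mathbf n$, Gauss curvature $\kappa>0$ and inward speed $V$ satisfy*
$$\rho(x)\,V=g(x,\mathbf n)\,\kappa . \tag{2}$$
*Suppose that $\bigcup_tA_t$ carries $\mu$, and that $T=1$ or $\mu(\bigcap_tA_t)=0$. Then $A_t=A_t(u_\mu)$ for $0<t<T$.*

## 5 Many-campaign limit

In this section Assumptions 3.1 and 3.2 hold, and $u=u_\mu$. Constants $C$ never depend on $K$ or $N$. Let $u_K$ be the convex profile defined by
$$A_t(u_K)=\operatorname{conv}\{r_c:\tau_c\ge t\},$$
and set
$$\varepsilon_K=\begin{cases}K^{-1/2},&d=2,\\ K^{-1/2}\log K,&d=3,\\ K^{-2/(d+1)},&d\ge4.\end{cases}$$

We begin with a concentration lemma. All proofs are in the appendix.

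**Lemma 5.1.** *Let $\xi$ and $O$ be random finite nonnegative measures, and put $Y=\xi-\mu-O$. Suppose that*
$$\mathbb E\exp(\lambda Y(Z))\le\exp(C_1\lambda^2P(Z)/K) \tag{3}$$
*for every Borel set $Z$ and every $|\lambda|\le K/2$. Then $\mathbb ED(\xi,\mu)\le C\varepsilon_K+\mathbb E\,O(\mathbb R^d)$.*

**Main theoretical result.**

**Theorem 5.2.** *For the first-price auction, and for the second-price variant with the same $u$,*
$$\mathbb E\sum_cb^c\big(\tau_c-u(r_c)\big)^2+\mathbb E\int(u_K-u)^2\,d\mu\le C(\varepsilon_K+\omega).$$
*Suppose further that $\omega\to0$, and that $\rho$ is positive on an open convex set and zero outside it. Then $A_t(u_K)\to A_t(u)$ in probability for the Hausdorff distance, for every $t\in(0,1)$ such that $A_t(u)$ has nonempty interior.*

**Proof sketch.** The random simulation solves (1) *exactly* for a perturbed budget measure, obtained by replacing each payment with the conditional expectation of the winning bid. Lemma 5.1 shows that the perturbation is small on convex sets, and Theorem 4.2 concludes. For second price, a volume argument shows that few campaigns ever win by a wide margin.

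The flow also determines which events a campaign buys.

**Theorem 5.3.** *Let $B$ be a closed ball with $\mu(B)>0$, near which $u$ is $C^2$ with nonzero gradient. Put $\mathbf n=-\nabla u/|\nabla u|$, $\theta_n=e_n/|e_n|$ and*
$$\mathcal A_K=\mathbb E\sum_{n:\ r_{c(n)}\in B}\frac{\phi(r_{c(n)}\cdot e_n)}N\,\big|\theta_n-\mathbf n(r_{c(n)})\big|^2 .$$
*Then $\mathcal A_K\le C(\varepsilon_K+\omega)$. If $d\ge4$ and $\omega\le C\varepsilon_K$, then $\mathcal A_K=\Theta(K^{-2/(d+1)})$.*

**Insights from Theorem 5.2.** In the limit, and in mean square, the capping-out time of a campaign is a function of its embedding alone. Its own budget matters only through the aggregate density $\rho$. For bounded embeddings and fixed Lipschitz bids, switching from first to second price leaves this function unchanged.

## 6 Consequences for sort2aggregate

The first step of sort2aggregate [12] estimates the capping-out times. Our results give two ways to do this.

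**A pilot market.** One can simulate a smaller market and record when its hull passes each real campaign.

**Corollary 6.1.** *Let $u'$ be the hull profile of a second market satisfying the assumptions with the same $P,\mu,\nu,\phi$, with $k\le K$ campaigns and $m\ge k$ events. The two markets may be dependent. Then*
$$\mathbb E\sum_cb^c\big(\tau_c-u'(r_c)\big)^2\le C\,(\varepsilon_k+k/m+K/N).$$

When the campaigns are i.i.d., the pilot can be a subsample of both campaigns and events, with budgets and prices rescaled. Its contribution to the bound does not depend on $K$ or $N$.

**The capping-out iteration.** Consider Algorithm 4 of [12] in the following form. Given $\pi\in[0,1]^K$, draw a fresh event $e\sim\nu$ and one uniform variable $U$ shared by all campaigns. Activate $\{c:U<\pi_c\}$. Let $\zeta_c=\phi(r_c\cdot e)$ for the winner and $\zeta_c=0$ for the others. Replace $\pi$ by $\pi+\eta(b-\zeta)$, clipped to $[0,1]^K$.

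Let $\pi^*$ be the vector of capping-out times of the *fluid dynamics*. In it, each active campaign spends continuously at its expected rate, until it reaches its budget or time 1.

**Proposition 6.2.** *Fix any embeddings, any positive budgets, and any $\nu$ under which the scores are almost surely distinct. Assumptions 3.1 and 3.2 are not needed. With $\eta=\sqrt{K/(T(1+|b|^2))}$, the average $\bar\pi$ of the first $T$ iterates satisfies*
$$\mathbb E\sum_cb^c(\bar\pi_c-\pi_c^*)^2\le16\sqrt{K(1+|b|^2)/T}.$$

This covers every first-price market with distinct bids in $(0,1]$. Take $d=K$, the coordinate vectors as embeddings, the vector of log-bids as event, and $\phi(z)=\min(\exp z,1)$.

## 7 Examples

### 7.1 Gaussian synthetic data

In the market of [12], the $r_c$ are standard Gaussian, the events have law $\mathcal N(e_{\rm base}/4,\frac9{16}I)$, and
$$\phi(z)=\min\{\exp(z/(2\sqrt d))/10,\,1\}.$$
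Budgets are proportional to the campaign index. We break ties at the bid cap by score, and hold the total budget $\bar b$ fixed by taking $\beta_c=2\bar b\,c/(K+1)$. Both assumptions then hold, with $\mu=\bar b\,\mathcal N(0,I)$.

If $e_{\rm base}=0$, concentric balls solve (2), and Proposition 4.3 gives
$$u(x)=\min\Big\{1,\ \int_{|y|\ge|x|}\frac{\mu(dy)}{\mathbb E\,\phi(|y|\,|e|)}\Big\}.$$
The limiting depletion order is by decreasing norm of the embedding, although the budgets range over a factor $K$.

### 7.2 The last survivors

Let $\mu=P$ be uniform on a smooth convex body of positive curvature. Take $\phi\equiv1$, uniform directions, and $\omega\to0$. Then (2) is Firey's flow, with volume proportional to $1-t$.

By the results recalled in Section 2, it contracts to a point $x_*$ at time 1 and becomes round. Theorem 5.2 then shows that $(1-t)^{-1/d}(A_t(u_K)-x_*)$ converges to a ball as $K\to\infty$ and then $t\to1$. The last active campaigns fill a ball, whichever such body they started from.

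## 8 Discussion

In a fixed embedding dimension, the cascade of $K$ interacting burnouts is governed by one geometric equation.

The rates deteriorate with $d$, and we do not claim that the experiment of [12], with $d=10$ and $K=100$, is close to the limit. Theorem 4.2 and Proposition 6.2 apply at any size. The matching lower bound concerns the misalignment in Theorem 5.3, and the capping-out times themselves may converge faster. Our dilation of time relies on stationary traffic, so daily seasonality in the mix of events would need another argument.

## Proofs

### Proof of Lemma 4.1

Fix an event $e$ such that the winners $x_t$ under $u$ and $y_t$ under $v$ are unique for almost every $t$. By Fubini, almost every $e$ qualifies. Put $z_t=x_t\cdot e$ and $z'_t=y_t\cdot e$, and write $\bar u,\bar v$ for $\bar u_e,\bar v_e$.

By compactness, for $t>0$,
$$\bar u(z)\ge t\iff A_t(u)\ne\emptyset\text{ and }z\le z_t. \tag{4}$$
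Uniqueness of the winner gives $\bar u(z_t)=u(x_t)$. The same two facts hold for $v$. Set
$$w=\log\frac{1+u}{1+v},\qquad \bar w=\log\frac{1+\bar u}{1+\bar v}.$$
Let $\alpha$ be the image of $\phi(z_t)\,dt$ under $t\mapsto z_t$. Define $\alpha'$ in the same way from $z'_t$.

*Step 1: dilation of time.* We claim that for every $\ell\ge0$,
$$\alpha(\bar w>\ell)\ge\exp(\ell)\,\alpha'(\bar w>\ell). \tag{5}$$
Take $t$ with $\bar w(z'_t)>\ell$, and define $t'$ by $1+t'=\exp(\ell)(1+t)$. Since $\bar v(z'_t)\ge t$, we have $\bar u(z'_t)>t'$. Hence $t'<1$, and $z_{t'}\ge z'_t$ by (4).

If $z_{t'}=z'_t$, then $\bar w(z_{t'})>\ell$. If $z_{t'}>z'_t$, then (4) gives $\bar v(z_{t'})<t$ and $\bar u(z_{t'})\ge t'$, so again $\bar w(z_{t'})>\ell$. In both cases $\phi(z_{t'})\ge\phi(z'_t)$. As $dt'=\exp(\ell)\,dt$, (5) follows.

*Step 2: integration over $\ell$.* Inequality (5) can be written
$$(\alpha-\alpha')(\bar w>\ell)\ge\tanh(\ell/2)\,(\alpha+\alpha')(\bar w>\ell).$$
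Integrate over $\ell\geq 0$, exchange $u$ and $v$, and add. With $G(\ell)=2\log\cosh(\ell/2)$, we obtain
$$\int(\bar w-G(\bar w))\,d\alpha\ge\int(\bar w+G(\bar w))\,d\alpha'. \tag{6}$$

*Step 3: back to $\mathbb R^d$.* Both $w$ and $\bar w$ take values in $[-\log2,\log2]$, where $|G'|\le1/3$. Moreover,
$$w(x_t)-\bar w(z_t)=\log\frac{1+\bar v(z_t)}{1+v(x_t)}\ge\frac{\bar v(z_t)-v(x_t)}2\geq 0,\qquad w(y_t)\le\bar w(z'_t).$$
The functions $\ell\mapsto\ell\pm G(\ell)$ have slope at least $2/3$ on this interval. Integrating (6) over $e$ therefore gives
$$\int(w-G(w))\,dM_u-\int(w+G(w))\,dM_v\ge\tfrac13R(u,v).$$

On $\{u=1\}$ we have $w\geq0$, so $w-G(w)\ge0$. On $\{v=1\}$ we have $w\le0$, so $w+G(w)\le0$. By (1), we may thus replace $M_u,M_v$ by $\mu,\mu'$. Finally,
$$G(w)=-\log\Big(1-\frac{(u-v)^2}{(2+u+v)^2}\Big)\ge\frac{(u-v)^2}{16}.\qquad\square$$

### Proof of Theorem 4.2

*Stability.* We have $\log(1+u)=\int_0^1\mathbf 1_{A_t(u)}\,dt/(1+t)$. For convex profiles, the right side of Lemma 4.1 is therefore at most $2\log2\cdot D(\mu,\mu')$. Multiply by 16 and use $32\log2<23$.

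*Uniqueness.* Two convex solutions $u,v$ for $\mu$ agree $\mu$-almost everywhere, hence $M_u$-almost everywhere. Since $\phi>0$, we get $x_t(e)\in A_t(v)$ for almost every $(t,e)$ with $A_t(u)\ne\emptyset$. Comparing support functions on a dense set of directions gives $A_t(u)\subset A_t(v)$ for almost every $t$. Thus $u\le v$, and by symmetry $u=v$.

*Existence.* If $\mu$ has finite support, run the fluid dynamics of Section 6. It has finitely many phases with constant rates. The convex hulls of the active sets define a solution.

In general, take finitely supported $\mu^j\to\mu$ weakly, with solutions $u^j$. Let $x\neq0$. Until time $u^j(x)$, every event with $\theta\cdot x\ge|x|/2$ is won by a point of norm at least $|x|/2$, at a price at least $\phi(0)$. These events have probability bounded below, so
$$u^j(x)\le C\,\mu^j(\{y:|y|\ge|x|/2\}).$$
By tightness, for each $t>0$ the sets $A_t(u^j)$ lie in a ball independent of $j$.

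By Blaschke's selection theorem, pass to a subsequence along which, for each rational $t\in(0,1]$, the sets $A_t(u^j)$ converge to some $\tilde A_t$ or are eventually empty. In the second case put $\tilde A_t=\emptyset$. The sets $A_t=\bigcap_{s<t}\tilde A_s$ are the level sets of a convex profile $u$.

For $t>\max u$, the sets $A_t(u^j)$ are eventually empty. For $t<\max u$, nesting gives $A_t(u^j)\to A_t$ whenever the mean width of $A_t$ is continuous at $t$, which excludes countably many times. Hence the winners converge for almost every $(t,e)$, and $M_{u^j}\to M_u$ weakly by dominated convergence.

So $\mu-M_u$ is a weak limit of nonnegative measures carried by $A_1(u^j)$. It is nonnegative and carried by $\tilde A_1\subset A_1$. $\square$

The construction also shows that any closed convex set carrying $\mu$ contains every $A_t(u_\mu)$.

### Proof of Proposition 4.3

Put $A_T=\bigcap_{t<T}A_t$ and $A_t=\emptyset$ for $t>T$. Let $u$ be the profile with these level sets. The Gauss map of $\partial A_t$ has Jacobian $\kappa$, and $dx=V\,dS\,dt$ on the swept region. Therefore
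$$M_u(Z)=\int_0^T\!\!\int_{Z\cap\partial A_t}g\kappa\,dS\,dt=\int_0^T\!\!\int_{Z\cap\partial A_t}\rho V\,dS\,dt=\mu(Z\setminus A_T).$$
This gives (1), and uniqueness gives $u=u_\mu$. $\square$

### Proof of Lemma 5.1

This is a standard chaining argument. Split $\mathbb R^d$ into half-open unit cubes $Q$. Put $p_Q=\sup_Qp$ and $k=Kp_Q$. Let $D_Q$ be the supremum of $|(\xi-\mu)(A\cap Q)|$ over compact convex $A$. Since $\sum_Q\sqrt{p_Q}<\infty$, it suffices to prove
$$\mathbb ED_Q\le C\sqrt{p_Q}\,\varepsilon_K+\mathbb E\,O(Q). \tag{7}$$

Suppose $k<2$. Condition (3) forces $\mathbb EY(Q)=0$, so
$$\mathbb ED_Q\le\mathbb E\xi(Q)+\mu(Q)\le2\bar\beta p_Q+\mathbb E\,O(Q).$$
As $p_Q\le\sqrt{2p_Q/K}$, this proves (7).

Suppose $k\ge2$. We use Bronshtein's theorem [5], in the form of [16, Corollary 2.7.9]. For each $j\ge0$, there is a family of at most $\exp(H_j)$ pairs of Borel subsets of $Q$, with $H_j=C2^{j(d-1)/2}$, such that every $A$ has a pair satisfying
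$$Z_j^-\subset A\cap Q\subset Z_j^+,\qquad\operatorname{vol}(Z_j^+\setminus Z_j^-)\le2^{-j}.$$
Since $\xi$ and $O$ are nonnegative, for every $J$,
$$|(\xi-\mu)(A\cap Q)|\le\max_\pm|Y(Z_J^\pm)|+O(Q)+\bar\beta p_Q2^{-J}.$$

For either sign, put $Z_{-1}=\emptyset$ and write
$$Y(Z_J)=\sum_{j=0}^J\big[Y(Z_j\setminus Z_{j-1})-Y(Z_{j-1}\setminus Z_j)\big].$$
Level $j$ involves at most $\exp(CH_j)$ sets, each of $P$-measure at most $3p_Q2^{-j}$. By (3) and Jensen's inequality, the expected maximum of $|Y|$ over them is at most
$$\min_{0<\lambda\le K/2}C\Big(\frac{H_j}\lambda+\frac{\lambda p_Q2^{-j}}K\Big)\le Cp_Q\Big(\frac{2^{j(d-3)/4}}{\sqrt k}+\frac{2^{j(d-1)/2}}k\Big).$$
Choose $2^J$ of order $k^{2/(d+1)}$ and sum. This gives $\mathbb ED_Q\le Cp_Q\varepsilon_k+\mathbb E\,O(Q)$. Since $p_Q\le C_0$, we have $p_Q\varepsilon_k\le C\sqrt{p_Q}\,\varepsilon_K$, and (7) follows. $\square$

### Proof of Theorem 5.2 and Corollary 6.1

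Almost surely there are no ties. A campaign with $\tau_c<1$ wins its last event against all later survivors, so it lies outside their hull. Hence $u_K(r_c)=\tau_c$ for every $c$.

*Step 1: an exact solution.* Define the measures of winning bids, payments and unspent budgets by
$$S=\frac1N\sum_n\phi(r_{c(n)}\cdot e_n)\,\delta_{r_{c(n)}},\qquad S'=\sum_cs_N^c\,\delta_{r_c},\qquad L=(\mu_K-S')_+ .$$
The measure $L$ is carried by $\{u_K=1\}$. Thus $u_K$ solves (1) for $\xi=M_{u_K}+L$. Put
$$O=(S-S')+(S'-\mu_K)_+\ge0 .$$
Then
$$Y:=\xi-\mu-O=(M_{u_K}-S)+(\mu_K-\mu).$$

We also have $S\le\Lambda P_K$ for a constant $\Lambda$. Under first price, $S=S'$ and $\Lambda=\bar\beta+1$ works. Under second price, each payment is at least $\phi(-1)/N$. Each campaign therefore wins at most $\Lambda N/K$ events, with $\Lambda=\bar\beta/\phi(-1)+1$.

*Step 2: concentration.* Let $\mathcal F_n$ be generated by the campaigns and the first $n$ events. Fix $Z$ and put $X_n=\phi(r_{c(n)}\cdot e_n)\mathbf 1_Z(r_{c(n)})\in[0,1]$, with $X_n=0$ if nobody is active. Then
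$$NS(Z)=\sum_nX_n,\qquad NM_{u_K}(Z)=\sum_n\mathbb E[X_n\mid\mathcal F_{n-1}].$$
For $|h|\le1/2$, convexity gives $(1-h)^{X_n}\le1-hX_n$. Hence
$$\prod_{i\le n}(1-h)^{X_i}\exp\big(h\,\mathbb E[X_i\mid\mathcal F_{i-1}]\big)$$
is a supermartingale. Take $h=\lambda/N$ with $|\lambda|\le K/2$, and use $\log(1-h)\ge-h-h^2$ and $S\le\Lambda P_K$. We get
$$\mathbb E\big[\exp(\lambda(M_{u_K}-S)(Z))\mid\mathcal F_0\big]\le\exp(\Lambda\lambda^2P_K(Z)/K).$$
By independence of the campaigns,
$$\mathbb E\exp(\lambda Y(Z))\le\exp(-\lambda\mu(Z))\prod_c\mathbb E\exp\Big(\mathbf 1_Z(r_c)\Big[\frac{\lambda\beta_c}K+\frac{\Lambda\lambda^2}{K^2}\Big]\Big).$$
The exponents in the product are bounded. The inequality $\exp y\le1+y+Cy^2$ then yields (3).

The same computation applies to $\mu_K-\mu$ and, taking $\beta_c\equiv1$, to $P_K-P$. Lemma 5.1 gives
$$\mathbb ED(\xi,\mu)\le C\varepsilon_K+\mathbb E\,O(\mathbb R^d),\qquad \mathbb ED(\mu_K,\mu)+\mathbb ED(P_K,P)\le C\varepsilon_K. \tag{8}$$

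*Step 3: the mass of $O$.* Under first price, $\mathbb E\,O(\mathbb R^d)=\omega$. Under second price we use a packing argument in the spirit of [6].

For a campaign $c$ that wins at least once, let $\sigma_c\in[0,2]$ be its largest winning margin
$$\theta_n\cdot r_c-\max_{c'\ne c\text{ active}}\theta_n\cdot r_{c'},$$
where an empty maximum equals $-1$. Let $n_c$ be an event attaining it. Consider the cap
$$\Gamma_c=\{y:|y-r_c|\le1,\ \theta_{n_c}\cdot(y-r_c)>1-\sigma_c\}.$$
If $n_c<n_{c'}$, then $c'$ is active at event $n_c$. Every $y$ within distance 1 of $r_{c'}$ then has $\theta_{n_c}\cdot(y-r_c)\le1-\sigma_c$. So the caps are pairwise disjoint.

They lie in the ball of radius 2, and $\operatorname{vol}\Gamma_c\ge\sigma_c^{(d+1)/2}/C$. Hence $\sum_c\sigma_c^{(d+1)/2}\le C$. By Jensen's inequality,
$$(S-S')(\mathbb R^d)\le\frac{\Lambda\operatorname{Lip}(\phi)}K\sum_c\sigma_c\le CK^{-2/(d+1)}\le C\varepsilon_K .$$

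For both payment rules, Theorem 4.2 and (8) now give
$$\mathbb E\int(u_K-u)^2\,d(\xi+\mu)+\mathbb ER(u_K,u)\le C(\varepsilon_K+\omega). \tag{9}$$

*Step 4: evaluation at the campaigns.* For convex profiles $v,v'$,
$$vv'=\int_0^1\!\!\int_0^1\mathbf 1_{A_s(v)\cap A_t(v')}\,ds\,dt .$$
Expanding the square gives
$$\Big|\int(v-v')^2\,d(\mu_K-\mu)\Big|\le4D(\mu_K,\mu). \tag{10}$$
Together, (8), (9) and (10) prove the bound of Theorem 5.2. For Corollary 6.1, apply (9) to both markets, use the triangle inequality in $L^2(\mu)$, and apply (10) to $u_K$ and $u'$.

*Step 5: Hausdorff convergence.* Write $A_t=A_t(u)$ and fix $t\in(0,1)$. A winner $x_s(e)$ at which $u=t$ has $s\le t$, so it lies in $A_t\cap\partial A_s\subset\partial A_t$. By (1),
$$\mu(u=t)=M_u(u=t)\le\mu(\partial A_t)=0 .$$
For every $h>0$,
$$\mu(A_t(u_K)\triangle A_t)\le\mu(|u-t|\le h)+h^{-2}\int(u_K-u)^2\,d\mu .$$
The left side therefore tends to zero in probability.

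Both sets lie in the closure of the region where $\rho>0$. So the volume of their symmetric difference inside any fixed closed ball $B$ also tends to zero in probability. Choose $B$ with $A_t$ in its interior. For convex bodies with nonempty interior, convergence in volume of the symmetric difference is equivalent to Hausdorff convergence [14]. Thus $A_t(u_K)\cap B\to A_t$. By convexity, $A_t(u_K)\subset B$ with probability tending to one. $\square$

### Proof of Theorem 5.3

*Upper bound.* For $x\in B$ and $\theta=e/|e|$, put $y=x+h(\theta-\mathbf n(x))$ with $h>0$ small. Then $y\cdot e\ge x\cdot e$. Taylor's formula gives
$$u(y)-u(x)\ge\big(h|\nabla u(x)|/2-Ch^2\big)\,|\theta-\mathbf n(x)|^2 .$$
Fixing $h$ small enough, we get
$$|\theta-\mathbf n(x)|^2\le C\,[\bar u_e(x\cdot e)-u(x)].$$
Conditioning the $n$th term of $\mathcal A_K$ on $\mathcal F_{n-1}$ gives $\mathcal A_K\le C\,\mathbb ER(u_K,u)$. Now apply (9).

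*Lower bound.* The gradient of $u$ does not vanish on $B$, so $\max_Bu<1$. The measure $L\le\xi$ is carried by $\{u_K=1\}$, so (9) gives $\mathbb EL(B)\to0$. Since $\mathbb EY(B)=0$, we have $\mathbb E\xi(B)\ge\mu(B)$. Hence
$$\mathbb ES(B)=\mathbb EM_{u_K}(B)\ge\mu(B)-o(1).$$

The boundary of a compact convex set $A$ is $P$-null, and its interior is an increasing union of compact convex sets. Thus $P_K(\partial A)\le2D(P_K,P)$. At every time, the active hull therefore has at most $2KD(P_K,P)$ vertices.

Only vertices win, and $q$ is bounded. By (8), the probability that event $n$ is won by some $r_c\in B$ with $|\theta_n-\mathbf n(r_c)|\le a$ is at most $Ca^{d-1}K\varepsilon_K$. Choose $a$ so that this bound equals $\mu(B)/4$.

For large $K$, the remaining events won in $B$ have expected total weight at least $\mu(B)/2$. For $d\ge4$ we conclude that
$$\mathcal A_K\ge a^2\mu(B)/2\ge C^{-1}(K\varepsilon_K)^{-2/(d-1)}=C^{-1}K^{-2/(d+1)}.\qquad\square$$

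### Proof of Proposition 6.2

Identify $\pi$ with the profile equal to $\pi_c$ at $r_c$ and zero elsewhere. It solves (1) for its own spend measure, whose mass at $r_c$ is $F_c(\pi)=\mathbb E[\zeta_c\mid\pi]$. Likewise, $\pi^*$ solves (1) for $\mu_K$. Lemma 4.1 gives
$$\sum_c(F_c(\pi)-b^c)\log\frac{1+\pi_c}{1+\pi_c^*}\ge\frac1{16}\Delta(\pi),\qquad\Delta(\pi):=\sum_cb^c(\pi_c-\pi_c^*)^2 .$$

Define on $\mathbb R^K$ the potential
$$H(\pi)=\sum_c\int_{\pi_c^*}^{\pi_c}\log\frac{1+z_+}{1+\pi_c^*}\,dz .$$
Its gradient is 1-Lipschitz, and $0\le H\le K/2$ on $[0,1]^K$. Each term is convex and minimal at $\pi_c^*\in[0,1]$, so clipping does not increase $H$. Since $|b-\zeta|^2\le1+|b|^2$, the iterates satisfy
$$\mathbb EH(\pi^{j+1})\le\mathbb EH(\pi^j)-\frac\eta{16}\,\mathbb E\Delta(\pi^j)+\frac{\eta^2}2(1+|b|^2).$$
Sum over $0\le j<T$ and use the convexity of $\Delta$:
$$\mathbb E\Delta(\bar\pi)\le\frac{8K}{\eta T}+8\eta(1+|b|^2).$$
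The stated value of $\eta$ gives the result. $\square$
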